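# Causal Discovery from Subsampled Time Series without Proxy Variables: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal ancestral graph (MAG) of a subsampled time series can confuse a direct cause with an indirect one. Liu, Sun, Hu and Wang proposed proxy tests to tell them apart. We ask when a typical causal graph needs such extra information. Let the summary graph be a directed Erdős–Rényi graph with $n$ variables and mean degree $D$, at least polylogarithmic in $n$, and let the process be observed every $k$ steps. For every fixed $k\ge2$, we prove an all-or-nothing transition at

$$D^k=(1-1/k)\,n\log n.$$

Below it, the true graph is with high probability the unique sparsest graph with its MAG. This holds even when the MAG is almost complete. Above it, every procedure that reads only the MAG has vanishing $\mathrm F_1$-score. For random acyclic graphs, the MAG gives $\mathrm F_1\to1$ throughout the lower range. A cubic-time rule achieves $\mathrm F_1\to1$ in a sparser range.

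## 1 Introduction

When a process is measured once every $k$ steps, conditional independences reveal which variables can influence which others between two measurements. They do not directly reveal how many steps the influence takes. Liu et al. [1] therefore use the MAG to list candidate edges, and remove each false candidate with a proxy test. These tests require completeness and smoothness assumptions. Sometimes, however, a distant part of the MAG already contains the answer.

**Example 1.1.** Let $k=3$, and let each variable influence its own next value. The chain $X_1\to X_2\to X_3$ has the same MAG with or without the shortcut $X_1\to X_3$. Now extend the chain by $X_3\to X_4\to X_5$. The shortcut would create the MAG edge $X_1(t)\to X_5(t+3)$. The absence of that edge is a *witness* against the shortcut.

Earlier work does not determine how far such reasoning goes. Danks and Plis [2] showed that the graph is underdetermined in general. The algorithms of [3, 4] enumerate the compatible graphs and were studied on random instances by simulation. Gong et al. [5] obtained identifiability from linearity and non-Gaussianity. The underlying combinatorial task is to take a Boolean matrix root, which is NP-hard in general [4, 6]. Positive results cover undirected roots of large girth [7] and certain products of two sparse random factors [8, 9]. The closest threshold theorems concern recovering a random hypergraph, with hyperedges of fixed size, from its projection [10, 11]. We know of no earlier sharp recovery threshold for $k$-th roots of random graphs.

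In this paper, we find that threshold. A vertex $v$ reaches about $D^{k-1}$ vertices in $k-1$ steps. Each of them is beyond the $k$-step reach of another vertex $a$ with probability about $e^{-D^k/n}$. A false edge $a\to v$ thus has about $D^{k-1}e^{-D^k/n}$ witnesses, which suggests the constant $1-1/k$. The difficulty is that witnesses can be located only once the rest of the graph is known. A competing graph may share no edge with the truth, and the main work is to exclude all such competitors at once.

We make three contributions.

1. We locate the transition from exact recovery to no recovery for every $k$, within an additive $O(\log\log n)$ in $D^k/n$.
2. We prove almost exact recovery for random acyclic graphs in the same recovery range.
3. We give a polynomial-time rule for sparser graphs of both kinds.

Section 2 fixes the setting, Section 3 states the identifiability results, and Section 4 gives the algorithm. Section 5 lists the limitations. All proofs are in the appendix.

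## 2 Preliminary

**Time series model.** As in [1], let

$$X_i(t)=f_i\big(\mathbf{PA}_i(t-1),\xi_i(t)\big),\qquad i\in V=\{1,\dots,n\},\tag{1}$$

with independent noises and self causation, $X_i\in\mathbf{PA}_i$. The law is Markov and faithful to the full time DAG. Every $k$-th slice is observed, where $k\ge2$ is fixed and known. The observed law then determines the MAG [1, Proposition 3.1], which encodes all observed conditional independences.

**Graph terminologies.** The *summary graph* $G$ has the edge $(i,j)$, $i\ne j$, when $X_i\in\mathbf{PA}_j$. We identify a graph with its edge set. Paths and walks are directed, and length counts edges. The ball $B^G_h(v)$ consists of the vertices reachable from $v$ in at most $h$ steps, including $v$. We write $N^+(v),N^-(v)$ for the out- and in-neighbors in $G$, and

$$G^k=\{(a,b):b\in B^G_k(a)\}.$$

The following description is known in essence [1, 2, 4].

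**Lemma 2.1.** *The MAG has $a(t)\to b(t+k)$ iff $(a,b)\in G^k$. For $a\neq b$, it has $a(t+k)\leftrightarrow b(t+k)$ iff $a,b\in B_{k-1}(u)$ for some $u$. It has no other edges.*

**Random summary graphs.** Throughout, $G$ contains each ordered pair of distinct vertices independently with probability $p=D/n$. This ensemble has feedback, which (1) allows. The acyclic ensemble $\vec G$ keeps the edges of $G$ that point forward in a fixed unknown order. An estimate $\hat G$ of $G$ has score

$$\mathrm F_1=\frac{2|\hat G\cap G|}{|\hat G|+|G|},$$

and likewise for $\vec G$.

**Notation.** "Whp" means with probability tending to one as $n\to\infty$. Implicit constants may depend on $k$. Put

$$\ell=\log n,\quad L=\ell^{3k},\quad \mu=D^k/n,\quad q=e^{-\mu},\quad \Lambda=qD^{k-1}.$$

With $C=1500k^2+1$, the *recovery range* is

$$D\ge \ell^{C},\qquad \mu\le(1-1/k)\,\ell-C\log\ell.\tag{2}$$

## 3 Structural identifiability

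We proceed in three steps. Proposition 3.1 excludes typical competitors far from $G$. Proposition 3.2 excludes the nearby ones. Theorem 3.3 removes the restriction to typical competitors and adds the converse.

A graph is *tame* if it satisfies the bounds on degrees, path counts and local density in Definition A.2. Random graphs do so whp. An edge of a graph $H$ is *extendable* if it begins at least $D^{k-1}/L$ paths of length $k$ in $H$, and also ends at least $D^{k-1}/L$ such paths. Every edge of a tame graph is extendable.

**Proposition 3.1 (Distant competitors).** *Assume (2). Whp the following holds for every subgraph $H$ of every tame graph. If $H^k\subseteq G^k$, then at most $7nD/L^{13}$ extendable edges of $H$ lie outside $G$.*

A direct union bound over $H$ is too expensive, because $H$ takes as many bits to describe as $G$. We therefore describe only a small random sample of its edges. The paths in this sample still force $G$ to reach many prescribed vertices. This is extremely unlikely unless balls of $H$ overlap heavily with balls of $G$. Applying the argument in both directions then aligns the edges themselves.

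**Proposition 3.2 (Nearby competitors).** *Assume (2). There is a set $\mathcal T$ of graphs, with $\mathbb P(G\in\mathcal T)\to1$, on which $H\mapsto H^k$ is injective.*

**Theorem 3.3 (Sharp threshold).** *Fix $k\ge2$.*

1. *Under (2), whp every graph $H\ne G$ with $H^k=G^k$ has more edges than $G$. In particular, $G$ is the unique sparsest summary graph with its MAG.*
2. *If $\mu\ge(1-1/k)\log n$ and $D=o(n)$, then every estimator based on the MAG has $\mathrm F_1\to0$ in probability.*

**Remark 3.4.** Part 1 uses only lagged edges, while part 2 allows the bidirected edges too. Thus bidirected edges do not move the threshold. If $\mu=c\log n$ with $0<c<1-1/k$, each possible MAG edge is absent with probability $O(n^{-c})$, by the computation in Appendix B.3. These rare absences still determine the whole graph.

Proposition 3.1 requires only an inclusion, so it also covers the acyclic setting of the algorithm in [1].

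**Theorem 3.5 (Acyclic graphs).** *Under (2), some estimator recovers $\vec G$ from its MAG with $\mathrm F_1\to1$ in probability, without knowing the order.*

**Remark 3.6.** Every pair at distance between $2$ and $k-1$ is a false candidate in Algorithm 1 of [1], and costs that algorithm one proxy test. Theorem 3.5 uses no such test. Acyclic graphs do have a local obstruction to exact recovery. An edge from a source to a sink can be deleted without changing the MAG if another path of length at most $k-1$ joins them.

## 4 Discovery algorithm

Theorem 3.3 justifies minimizing the number of edges among the graphs compatible with the MAG, for example with the encoding of [4]. This search may take exponential time.

For sparser graphs, self causation gives a shortcut. If $u\to v$, then $B_{k-1}(v)$ lies in both $B_k(u)$ and $B_k(v)$, and these two balls are visible in the MAG. We can therefore count common neighbors, in the spirit of [8].

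**Algorithm 1.**

1. Read every ball $B_k(v)$ from the lagged edges of the MAG.
2. Set $\sigma=(\max_v|B_k(v)|)^{1-1/k}/\log n$.
3. For $u\neq v$, output $u\to v$ iff $v\in B_k(u)$ and $|B_k(u)\cap B_k(v)|\ge\sigma$.

**Proposition 4.1.** *Algorithm 1 takes $O(n^3)$ time. If $D\ge\ell^4$ and $D^{k+1}\le n/\ell^2$, it has $\mathrm F_1\to1$ in probability for both $G$ and $\vec G$.*

## 5 Conclusion

For a typical summary graph, conditional independences separate direct from indirect causes until the MAG is nearly complete. In the directed ensemble, information beyond the MAG becomes necessary at $D^k=(1-1/k)n\log n$.

**Limitation and future work.** The results are asymptotic and assume an exactly known MAG. The constant $C$ is far from optimized, and we report no experiments. We do not determine the threshold of the acyclic ensemble or treat bounded degrees. Efficient recovery between $D^{k+1}\approx n$ and the threshold remains open.

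# Appendix

## A Preliminary

Condition (2) implies $D,\Lambda\ge L^{500k}$, $\mu\le\ell$ and $p\le n^{-1/3}$ for large $n$. For the bound on $\Lambda$, use $\Lambda\ge D/e$ when $\mu\le1$ and $\Lambda\ge n^{1-1/k}e^{-\mu}$ otherwise. We assume (2) unless another range is stated. We also use the standard bound $\mathbb P(Z\ge y)\le2^{-y}$ for binomial $Z$ and $y\ge6\mathbb EZ$.

### A.1 Proof of Lemma 2.1: Edges of the MAG

Consider an inducing path whose later endpoint is at time $t+k$. Each interior vertex is an ancestor of an endpoint, so it precedes time $t+k$. An interior vertex at time at most $t$ would force an observed non-collider at time $t$. Hence the interior lies strictly between these times.

If the other endpoint is at time $t$, its neighbor on the path is its child and is an ancestor of the later endpoint. This gives a directed path. If both endpoints are at time $t+k$, the path passes from ancestors of one to ancestors of the other. It therefore contains a hidden common ancestor.

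Conversely, such a directed path or hidden common ancestor gives an inducing path. Self causation pads shorter summary paths to the required length. ∎

### A.2 Tame graphs

**Lemma A.1.** *Assume only $D\ge\ell^4$. With probability $1-n^{-\omega(1)}$, the following holds for all $v\ne v'$ and $h\le k$. After discarding $O(\ell^2D^{h-1}+D^{2h}/n)$ walks, the walks of length at most $h$ from $v$ or $v'$ have distinct endpoints. If $B_1(v)\cap B_1(v')=\emptyset$, the first term improves to $\ell^2D^{h-2}$.*

*Proof.* By Chernoff's bound, we may assume that all degrees are at most $2D$. Run breadth-first search from $\{v,v'\}$. Call an edge into an already discovered vertex a collision. Tails at depth $j$ make $O(D^{2j+1})$ trials for collisions. With the stated probability, they produce $O(\ell^2+D^{2j+2}/n)$ collisions.

Walks without collisions follow the search forest, so their endpoints are distinct. A collision at depth $j$ is the first collision of $O(D^{h-1-j})$ walks. Sum over $j<h$. Under the last hypothesis there is no collision at depth zero. ∎

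For each $\eta\in\{L^{-1},L^{-30}\}$, fix a list $\mathcal S_\eta$ of $n$ subsets of $V$, each of size at most $2\eta n$. We require that, for all $a\ne v$, at least $\eta n/2$ members contain $a$ and omit $v$. Independent $\eta$-random subsets have these properties whp, so such lists exist.

**Definition A.2.** A graph is *tame* if it and its reversal satisfy the following.

- **(T1)** Every out-degree is $(1\pm L^{-1})D$. Every vertex has at most $3\eta D$ out-neighbors in each $S\in\mathcal S_\eta$.
- **(T2)** At most $L$ paths of length at most $k$ lead from any vertex to any other.
- **(T3)** For $v\ne v'$, after discarding at most $LD^{k-2}$ walks, the walks of length at most $k-1$ from $v$ or $v'$ have distinct endpoints.
- **(T4)** Every vertex set $X$ spans at most $|X|(\ell^2+6p|X|)$ edges.

**Lemma A.3.** *Assume only $D\ge L^{500k}$ and $\mu\le\ell$. Then $G$ is tame with probability $1-n^{-\omega(1)}$.*

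*Proof.* Binomial tails and union bounds give (T1) and (T4). Lemma A.1 gives (T3).

For (T2), we use the maximal-family argument of [14]. Let $m=\lceil\ell^2\rceil$. Two given vertices are joined by $m$ internally disjoint paths of length $j\in[2,k]$ with probability at most $\ell^m/m!=n^{-\omega(1)}$. Otherwise, a maximal such family has at most $k\ell^2$ interior vertices, and every length-$j$ path between the two vertices meets one of them.

The maximum number $P_j$ of length-$j$ paths between two vertices therefore satisfies $P_1\le1$ and $P_j\le k\ell^2\sum_{0<i<j}P_iP_{j-i}$. By induction $P_j\le\ell^{3(j-1)}$, which gives (T2). ∎

### A.3 The cost of reaching a prescribed set

Let $G-S$ be the graph induced on $V\setminus S$. Let $R_v^S$ and $Q_v^S$ be the out-ball and in-ball of radius $k-1$ around $v$ in $G-S$. Call $G-S$ *smooth* if all these balls have size $(1\pm\ell^{-3})D^{k-1}$, and any two balls of the same direction with different centers share at most $LD^{k-2}$ vertices. If $G$ is tame, (T1) and (T3) show that $G-S$ is smooth for every listed $S$ and every singleton $S$.

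For $N\subseteq V\setminus S$ and $a\in S$, define

$$Y(N)=\{b\notin S:Q_b^S\cap N=\emptyset\},\qquad N_a=N^+(a)\setminus S,\qquad Y_a^S=Y(N_a).$$

Thus $Y_a^S$ consists of the vertices outside $S$ that $a$ cannot reach in $k$ steps without re-entering $S$. Given $G-S$, the sets $N_a$ are independent $p$-random subsets of $V\setminus S$.

Fix a smooth $G-S$, and let $N'$ be $p'$-random with $p\le p'\le(1+\ell^{-2})p$. Any $j\le m=\lceil\ell^2\rceil$ in-balls with distinct centers have a union of size $jD^{k-1}(1+O(\ell^{-3}))$. So $j$ given vertices all lie in $Y(N')$ with probability $(qe^{O(1/\ell)})^j$. For each fixed $F\subseteq V\setminus S$, the $m$-th factorial moment and Chebyshev's inequality give, respectively,

$$\mathbb P\big(|F\cap Y(N')|>1.01q|F|+m\big)=n^{-\omega(1)},\tag{3}$$

$$\mathbb P\big(|F\cap Y(N')|<0.995q|F|\big)=o(1)\quad\text{if }q|F|\ge L.\tag{4}$$

Say that $a$ *masks* $F$ at level $\tau$, relative to $S$, if

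$$q|F|\ge\tau\ge L,\qquad |F\cap Y_a^S|\le0.99q|F|,\qquad \sum_{v\in N_a}|F\cap R_v^S|^2\le|F|^2/\tau.$$

In words, $a$ reaches unusually much of $F$, and no small set of its children explains the excess.

**Lemma A.4.** *Given a smooth $G-S$ and fixed $F$ and $\tau$, the probability that $a$ masks $F$ at level $\tau$ is at most $e^{-\tau/L}$.*

The proof combines an entropy coupling in the style of Marton [12] with the small-fragment viewpoint of [13].

*Proof.* Suppose the probability is $e^{-I}$ with $I<\tau/L$. Let $N^*$ have the law of $N_a$ conditioned on masking. Order the vertices, and let $x_i$ be the conditional probability of $i\in N^*$ given the earlier coordinates. The chain rule for relative entropy gives $\sum_i\mathbb E\,\mathrm{kl}(x_i\|p)=I$.

Put $\lambda=\ell^{-2}$ and $p'=p(e^\lambda-1)/\lambda\le(1+\lambda)p$. The variational inequality for relative entropy gives

$$\mathrm{kl}(x\|p)\ge\lambda x-\log\big(1+p(e^\lambda-1)\big)\ge\lambda(x-p').$$

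Using independent uniform variables $u_i$, put $i\in N^*$ iff $u_i\le x_i$, and $i\in N'$ iff $u_i\le p'$. Then $N'$ is $p'$-random, and $Z=N^*\setminus N'$ satisfies

$$\mathbb E|Z|=\sum_i\mathbb E(x_i-p')_+\le I/\lambda\le\tau\ell^{-4}.$$

With positive probability, $|Z|\le2\tau\ell^{-4}$, the event in (4) fails, and the event in (3) fails for every set $F\cap R_v^S$. On such an outcome, Cauchy–Schwarz and the masking conditions give

$$\begin{aligned}|F\cap Y(N^*)|&\ge0.995q|F|-\sum_{v\in Z}\big(1.01q|F\cap R_v^S|+m\big)\\&\ge q|F|\Big(0.995-1.01\sqrt{|Z|/\tau}-m|Z|/\tau\Big)>0.99q|F|.\end{aligned}$$

This contradicts masking. ∎

Now fix $T\subseteq S$, levels $\tau_a$, and sets $F_a$ that depend on $G$ only through $G-S$. Conditional independence gives

$$\mathbb P\big(G-S\text{ is smooth and each }a\in T\text{ masks }F_a\text{ at level }\tau_a\big)\le e^{-\sum_{a\in T}\tau_a/L}.\tag{5}$$

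It remains to control paths that re-enter $S$. Put $J_a^S=Y_a^S\cap B_k^G(a)$.

**Lemma A.5.** *Whp both of the following hold.*

1. *For $\eta=L^{-30}$, we have $\sum_{S\in\mathcal S_\eta}\sum_{a\in S}|J_a^S|\le\ell\eta^2n^2qD^k$.*
2. *For all $S\in\mathcal S_{1/L}$, $a\in S$ and $v\notin S\cup N^+(a)$, we have $|J_a^S\cap R_v^S|\le0.03\Lambda$.*

*Proof.* For part 1, a vertex $b\notin S$ lies in $J_a^S$ iff $N^+(a)$ misses $Q_b^S$ and meets $Q_b^{\{a\}}\setminus Q_b^S$. Both sets are determined by $G-\{a\}$. Tameness implies that their sizes are $(1\pm\ell^{-3})D^{k-1}$ and $O(\eta D^{k-1})$. Conditioning on any $G-\{a\}$ with these sizes shows that

$$\mathbb P(G\text{ is tame},\ b\in J_a^S)=O(q\eta\mu).$$

Sum over $b,a,S$ and apply Markov's inequality.

For part 2, let $F=R_v^S$. By (3), whp $|F\cap Y_a^S|\le1.01q|F|+m$ for all $S,a,v$. If $G$ is tame and $v\notin N^+(a)$, then

$$\sum_{w\in N^+(a)}|F\cap R_w^{\{a\}}|^2\le2D(LD^{k-2})^2\le|F|^2/L^2.$$

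Apply Lemma A.4 relative to $\{a\}$ at level $L^2$, and take a union bound over the at most $n^3$ triples. Whp $|F\cap Y_a^{\{a\}}|>0.99q|F|$ for all of them. The set $F\cap Y_a^S$ is the disjoint union of $F\cap Y_a^{\{a\}}$ and $F\cap J_a^S$. Hence $|F\cap J_a^S|\le0.02q|F|+m\le0.03\Lambda$. ∎

## B Structural identifiability

### B.1 Proof of Proposition 3.1: Distant competitors

Set

$$\beta=L^{-13},\quad\eta=L^{-30},\quad\epsilon=L^{-78},\quad\theta=\epsilon^{2k},\quad r=\lceil4/\theta\rceil,\quad\tau=DL^{-33}.$$

Assume that $G$ is tame and satisfies Lemma A.5. Let $H$ be a subgraph of a tame graph with $H^k\subseteq G^k$.

Call $v$ a *partner* of $v'$ if

$$|B_{k-1}^G(v)\cap B_{k-1}^H(v')|\ge\theta D^{k-1}.$$

This relation has degree less than $r$ on both sides. Otherwise, by (T3), one ball would contain at least $r\theta D^{k-1}-r^2LD^{k-2}\ge3D^{k-1}$ vertices, contrary to (T1).

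Call $(a,v')\in H$ *bad* if it is extendable and $v'$ has no partner in $N^+(a)$. Steps 1–3 show that whp every such $H$ has fewer than $3\beta nD$ bad edges. Suppose that some $H$ has at least that many.

**Step 1: choose $S$.** At least $\beta n$ vertices have at least $\beta D$ bad out-edges. These vertices occur in at least $\beta\eta n^2/2$ pairs $(S,a)$ with $a\in S\in\mathcal S_\eta$. By Lemma A.5, at most $\beta\eta n^2/4$ pairs violate

$$|J_a^S|\le4\ell\eta qD^k/\beta.\tag{6}$$

Hence some $S$ contains a set $T_1$ of at least $\beta\eta n/4$ vertices, each satisfying (6) and having at least $\beta D$ bad out-edges.

**Step 2: sample $H$.** In this step $G$ and $H$ are fixed. Form $W$ by keeping each edge of $H$ independently with probability $\epsilon$. For $a\in T_1$, let $\mathcal P_a$ be the set of length-$k$ paths of $H$ that start at $a$ with a bad edge and end outside $S$. Let $F_a$ be the set of endpoints of those paths that survive in $W$. We check the three masking conditions.

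*Size.* Extendability and (T1) give

$$|\mathcal P_a|\ge\beta D^k/L-O(\eta D^k)\ge D^kL^{-14}/2.$$

A path in $\mathcal P_a$ shares its first edge with $O(D^{k-1})$ others. It shares a later edge with $O(LD^{k-2})$ others: choose that edge, then the initial segment by (T2), then at most $k-2$ further edges.

The number of survivors thus has mean $\epsilon^k|\mathcal P_a|$ and variance $O(|\mathcal P_a|D^{k-1})$. The variance divided by the squared mean is $O(L^{14}/(\theta D))=o(1)$. By (T2), with probability $1-o(1)$,

$$|F_a|\ge f:=\epsilon^kD^kL^{-15}/4.$$

Since $\Lambda\ge L^{500k}$, we have $qf\ge\tau\ge L$.

*Unreached vertices.* The inclusion $H^k\subseteq G^k$ gives $F_a\cap Y_a^S\subseteq J_a^S$. By (T2) and (6),

$$\mathbb E|F_a\cap Y_a^S|\le\epsilon^kL|J_a^S|\le16\ell L^{-1}qf=o(qf).$$

*Overlaps.* Fix $v\in N_a$. The number $M$ of paths in $\mathcal P_a$ that end in $R_v^S$ is at most $2LD^{k-1}$. At most $L\theta D^{k-1}$ of them have any given first edge, because that edge is bad. Separating edge-disjoint pairs of paths from the other pairs gives

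$$\mathbb E|F_a\cap R_v^S|^2\le\theta M^2+M\big(L\theta D^{k-1}+O(LD^{k-2})\big)=O(\theta L^2D^{2k-2}).$$

The sum over $v\in N_a$ is $O(f^2L^{32}/D)=o(f^2/\tau)$.

By Markov's inequality, each $a\in T_1$ masks $F_a$ at level $\tau$ with probability $1-o(1)$, uniformly in $a$. Hence there is an outcome with $|W|\le4\epsilon nD$ in which all members of some $T\subseteq T_1$ with $|T|\ge\beta\eta n/8$ do so.

**Step 3: count certificates.** Record $S$, $T$, $W$, and which edges of $W$ are bad. This certificate determines the sets $F_a$ without reference to $G$ or $H$. There are

$$\exp\big(O(\epsilon nD\ell)\big)=\exp\big(o(nDL^{-77})\big)$$

certificates. By (5), each is valid for $G$ with probability at most $\exp(-nDL^{-77}/8)$. Whp none is valid, which proves the bound on bad edges.

**Step 4: align the edges.** Apply Steps 1–3 also to the reversed graphs. For all but $6\beta nD$ extendable edges $(a,v')\in H$, we obtain edges $(a,v),(a',v')\in G$. Here $v$ is a partner of $v'$, and $a'$ is a partner of $a$ for the reversed graphs. If $(a,v')\notin G$, these two edges are distinct. Their ordered pair determines $(a,v')$.

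Now fix any two relations on $V$ with degrees at most $r$ on both sides. A *link* is an ordered pair of distinct potential edges whose tails satisfy the first relation and whose heads satisfy the second. There are at most $n^2r^2$ links, and each potential edge belongs to at most $2r^2$.

If $G$ contains $\beta nD$ links, it contains $s=\lceil\beta nD/(4r^2)\rceil$ edge-disjoint ones. This has probability at most

$$\binom{n^2r^2}{s}p^{2s}\le(4er^4p/\beta)^s\le e^{-s}.$$

There are $e^{O(rn\ell)}$ pairs of relations. This is $e^{o(s)}$, because $r^3\ell=O(L^{468k+1})=o(\beta D)$. So whp every pair of relations has fewer than $\beta nD$ links in $G$. Applying this to the two partner relations gives the bound $7\beta nD$. ∎

### B.2 Proof of Proposition 3.2: Nearby competitors

Let $z=\lfloor D/L^6\rfloor$. For $U\subseteq V$, call $v$ *$U$-damaged* if more than $D^{k-1}/4$ walks of length $k-1$ from $v$ in $G$ meet $U$. In a tame graph, at most $(1+o(1))k|U|D^{k-1}$ walks of that length meet $U$. Hence at most $5k|U|$ vertices are damaged. They include all of $U$.

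**Lemma B.1.** *Whp there is no triple $(U,K,A)$ with all of the following properties.*

1. *$K\subseteq G$, the edge set $A$ is nonempty and disjoint from $G$, and both have out-degrees at most $z$.*
2. *$|U|+|K|\le\ell|A|$.*
3. *For each $(a,v)\in A$, the vertex $v$ is not $U$-damaged, and $B_{k-1}^{G-U-K}(v)\subseteq B_k^G(a)$.*

*Proof.* Assume that $G$ is tame, satisfies Lemma A.5, and has such a triple. By averaging, for some $S\in\mathcal S_{1/L}$ the set $A_S$ of edges of $A$ leaving $S$ has size $j\ge|A|/(2L)$.

Suppose that $a$ has $j_a\ge1$ out-edges in $A_S$. Let $F_a$ be the union of the radius-$(k-1)$ balls around their heads in $G-S-U-K$.

Only $o(D^{k-1})$ walks of length $k-1$ from such a head meet $S$ or use $K$. By (T3), each ball therefore has at least $(3/4-o(1))D^{k-1}$ vertices. Two balls share at most $LD^{k-2}$ vertices and $j_a\le z$, so $|F_a|\ge j_aD^{k-1}/2$. Property 3 and Lemma A.5 give

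$$|F_a\cap Y_a^S|\le0.03j_a\Lambda\le0.06q|F_a|.$$

No member of $N_a$ is one of these heads, so

$$\sum_{w\in N_a}|F_a\cap R_w^S|^2\le2D(j_aLD^{k-2})^2\le8L^2|F_a|^2/D.$$

Since $j_aL^3\le D/L^3$ and $q|F_a|\ge j_a\Lambda/2$, the vertex $a$ masks $F_a$ at level $j_aL^3$.

The certificate $(S,U,K,A_S)$ and the graph $G-S$ determine every $F_a$. For given $j$, property 2 leaves $e^{O(\ell^2Lj)}$ certificates. By (5), each is valid with probability at most $e^{-jL^2}$. The sum over $j\ge1$ is $o(1)$. ∎

Let $\mathcal T$ consist of the tame graphs that, together with their reversals, satisfy the conclusions of Proposition 3.1 and Lemma B.1. Then $\mathbb P(G\in\mathcal T)\to1$.

Suppose that distinct $G,H\in\mathcal T$ have $G^k=H^k$. By Proposition 3.1, their symmetric difference $\Delta$ has at most $14nDL^{-13}$ edges. Let $U$ contain the vertices whose in-degree or out-degree exceeds $z$ in $G\setminus H$ or in $H\setminus G$. Then

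$$|U|\le2|\Delta|/z=O(nL^{-7}).$$

Let $\Delta'$ be the set of edges of $\Delta$ with no end in $U$.

We are free to swap $G$ with $H$ and to reverse both. After doing so, put $K=\Delta'\cap G$. Its out-degrees are at most $z$, and $G-U-K\subseteq H$. Hence the inclusion in property 3 holds for every edge of $H\setminus G$ with undamaged head.

*Case 1: $|\Delta'|>20kz|U|$.* After swapping, at least half of $\Delta'$ lies in $H\setminus G$. At most $5k|U|z\le|\Delta'|/4$ of these edges have damaged heads. Let $A$ be the rest. Then $|A|\ge|\Delta'|/4>0$ and $|U|+|K|\le8|A|$. This contradicts Lemma B.1.

*Case 2: $|\Delta'|\le20kz|U|$.* Here $U\ne\emptyset$, since $\Delta\ne\emptyset$. After swapping and reversing, at least a quarter of the vertices of $U$ have more than $z$ out-edges in $H\setminus G$. Select $z$ such edges at each of them.

A selected edge with damaged head has both ends in the damaged set. By (T4) for $H$, the number of these is at most

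$$5k|U|\big(\ell^2+30kp|U|\big)=O(|U|DL^{-7})=o(z|U|).$$

The remaining selected edges form a set $A$ with $|A|\ge z|U|/5$. Then $|U|+|K|=O(|A|)$, which again contradicts Lemma B.1. ∎

### B.3 Proof of Theorem 3.3: Sharp threshold

**Part 1.** As in [10], we use that sparser graphs are more likely when $p<1/2$. For each $G_0\in\mathcal T$ that has a competitor $H\ne G_0$ with $H^k=G_0^k$ and $|H|\le|G_0|$, choose one. By Proposition 3.2, the chosen competitors are distinct and lie outside $\mathcal T$. Each is at least as likely as its $G_0$. So these graphs $G_0$ have total probability at most $\mathbb P(G\notin\mathcal T)$. The failure probability is at most $2\mathbb P(G\notin\mathcal T)=o(1)$.

**Part 2.** First take $\mu=(1-1/k)\ell$, so that Lemma A.3 applies. By Lemma 2.1, a missing lagged edge from $a$ to $b$ requires $N^+(a)\cap Q_b^{\{a\}}=\emptyset$. A missing bidirected edge requires $N^-(a)\cap Q_b^{\{a\}}=\emptyset$. Conditioning on $G-\{a\}$ bounds each probability by

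$$(1+o(1))q+n^{-\omega(1)}=O(n^{-1+1/k}).$$

By monotonicity in $p$, the bound $O(n^{-1+1/k})$ also holds for every larger $\mu$.

Whp the MAG therefore misses at most $n^{1+1/k}\ell^{1/(2k)}$ edges per observation interval. The number of such MAGs, and hence of corresponding outputs of a deterministic estimator, is at most

$$\exp\big(O(n^{1+1/k}\ell^{1+1/(2k)})\big).\tag{7}$$

Fix $\alpha>0$. Whp $nD/2\le|G|\le2nD$. In that case $\mathrm F_1\ge\alpha$ forces $|\hat G|\le4nD/\alpha$ and $|\hat G\cap G|\ge\alpha nD/4$. For a fixed $\hat G$ of that size, the latter event has probability at most

$$(16ep/\alpha^2)^{\alpha nD/4}=e^{-\Omega(nD\log(n/D))}\le\exp\big(-\Omega(n^{1+1/k}\ell^{1+1/k})\big).$$

The last step uses that $D\log(n/D)$ increases for $D<n/e$. A union bound over (7) proves the claim. For a randomized estimator, condition on its seed. ∎

### B.4 Proof of Theorem 3.5: Acyclic graphs

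Fix a small $\delta>0$. Split each of the first and last $\delta n$ positions of the order into $k$ nearly equal intervals. Whp every vertex has, in $G$, at least $\delta D/(2k)$ in-neighbors and out-neighbors in every interval. Stepping through successive intervals shows that each edge of $\vec G$ with both ends outside them is extendable in $\vec G$. Only $O(\delta nD)$ edges remain.

Let $\mathcal A$ be the class of subgraphs of tame graphs that have $(1/2\pm\delta_n)nD$ edges, of which at most $\delta_nnD$ are not extendable. If $\delta_n\to0$ slowly enough, then $\vec G\in\mathcal A$ whp. The class does not depend on the order.

Output any $H\in\mathcal A$ with $H^k=\vec G^{\,k}$. Since $H^k\subseteq G^k$, Proposition 3.1 gives $|H\setminus G|=o(nD)$ whp. Every edge of $H$ lies in $\vec G^{\,k}$ and so points forward. Hence $H\cap G=H\cap\vec G$. Both $H$ and $\vec G$ have $(1/2+o(1))nD$ edges, so $\mathrm F_1\to1$. ∎

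## C Discovery algorithm

### C.1 Proof of Proposition 4.1

The algorithm computes $O(n^2)$ intersections, each in $O(n)$ time.

*Recall.* Let $h\in\{k-1,k\}$. Whp every vertex starts $\Theta(D^h)$ walks of length $h$ in $G$. By the interval argument of B.4, the same holds in $\vec G$ outside the last $\delta n$ positions, with constants depending on $\delta$. Lemma A.1 discards only $o(D^h)$ walks, so the corresponding balls have size $\Theta(D^h)$.

Thus $\sigma=\Theta(D^{k-1}/\ell)$ in both ensembles. An edge $u\to v$ is returned whenever $|B_{k-1}(v)|\ge\sigma$. This covers every edge of $G$, and all but $O(\delta nD)$ edges of $\vec G$. Since $\delta$ is arbitrary, the recall tends to one.

*Precision.* If $B_1^G(u)\cap B_1^G(v)=\emptyset$, Lemma A.1 gives

$$|B_k^G(u)\cap B_k^G(v)|=O(\ell^2D^{k-2}+D^{2k}/n)=o(\sigma).$$

In either ensemble, a false output $(u,v)$ therefore requires a path of length between $2$ and $k$ from $u$ to $v$ in $G$, together with the edge $v\to u$ or a common child of $u$ and $v$. These form a subgraph with at most $k+2$ edges and at least as many edges as vertices. The expected number of such subgraphs is $O(D^{k+2})=o(nD)$. By Markov's inequality, the precision tends to one. ∎
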